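# Time-uniform Ulam–Hyers stability for generalized Caputo fractional differential quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks when the Ulam–Hyers constant of a fractional system is independent of the time interval. We consider autonomous differential quasi-variational inequalities with a finite-dimensional state and a Caputo–Katugampola derivative of order $0<\alpha<1$ and parameter $\rho>0$. Under the usual Lipschitz, monotonicity and projection conditions, time-uniform stability forces every bounded solution to converge. For dissipative systems satisfying regularity conditions that are automatic for $C^2$ reduced vector fields, we prove a dichotomy. Either the system is Morse–Smale, in a sense adapted to memory, and on every ball the best constant on $[0,T]$ stays bounded, or on some ball it grows at least like $T^{\alpha\rho}$. The first alternative holds for generic smooth dissipative gradient systems. An example shows that the exponent is sharp.

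**Keywords:** Generalized Caputo derivative; quasi-variational inequality; Ulam–Hyers stability; shadowing; Morse–Smale system

**Mathematics Subject Classification:** 34A08; 34D10; 37C50; 49J40

## 1 Introduction

Differential variational inequalities, introduced by Pang and Stewart [1], couple an evolution equation with an equilibrium constraint. Their Ulam–Hyers stability means that a function solving the system up to an error $\varepsilon$ lies within $c\varepsilon$ of an exact solution. Loi and Vu [2] proved such stability under nonlocal conditions. Du, Lu, Jiang and Xie [3] studied it for generalized Caputo fractional differential quasi-variational inequalities, using notions of Wang and Zhou [4]. The wider fractional literature is surveyed in [5]. The constant obtained in [3] on $[0,T]$ is $T^{\alpha\rho}/(\rho^\alpha\Gamma(\alpha+1))$ times a Mittag-Leffler factor, so it gives little information at large times. Constants independent of $T$ are known when a stable linear part dominates the nonlinearity (see, for example, [6, Section 6]), but this hypothesis excludes multiple equilibria.

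Without memory, the corresponding question belongs to shadowing theory [7]. Lipschitz shadowing is equivalent to structural stability for diffeomorphisms [8] and, when time may be reparametrized, for flows [9]. Tikhomirov [10] showed that sublinear growth of solution bounds for inhomogeneous linear difference equations already implies boundedness. Arrieta, Carvalho and Takaessu [11] proved Lipschitz shadowing on the attractor, and Hölder shadowing near it, for a class of $C^1$ Morse–Smale semigroups. These results do not cover the systems of [3]. Caputo solutions do not form a flow on the state space, their memory decays only algebraically, and the constraint makes the vector field nonsmooth. Moreover, an exact solution has only $n$ free parameters, although its history is infinite-dimensional.

The purpose of this paper is to characterize time-uniform stability for autonomous systems with state in $\mathbb R^n$. There are three contributions.

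First, under the Lipschitz, monotonicity and projection condition (A1) alone, time-uniform stability implies that every bounded solution converges (Theorem 1). The proof counts dimensions and uses no linearization.

Second, for dissipative systems whose reduced field is $C^1$ near its equilibria, a Morse–Smale condition implies time-uniform stability (Theorem 2). Under a further condition (A4) on the switching set, which holds for all $C^2$ fields, every other system has a constant growing at least like $T^{\alpha\rho}$ (Theorem 3). Thus the power of $T$ in the estimate of [3] is exactly the slowest possible unbounded growth. We do not know whether (A4) can be removed.

Third, time-uniform stability holds for generic smooth dissipative gradient systems, with any number of equilibria (Theorem 4). For scalar systems the criterion is explicit and (A4) is not needed (Theorem 5).

Section 2 collects definitions and tools, Section 3 proves the results, and Section 4 treats an example.

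## 2 Preliminaries

Let $0<\alpha<1$, $\rho>0$, and let $H$ be a real Hilbert space. We study

$$
\begin{cases}
{}^cD^{\alpha,\rho}_{0^+}x(t)=f(x(t),u(t)),\\
u(t)\in K(u(t)),\quad \langle v-u(t),g(x(t),u(t))\rangle\ge0\quad\forall v\in K(u(t)),
\end{cases}\tag{2.1}
$$

where $f:\mathbb R^n\times H\to\mathbb R^n$, $g:\mathbb R^n\times H\to H$, and each $K(u)\subset H$ is nonempty, closed and convex. For functions of time, $\|\cdot\|$ is the supremum norm and $\|\cdot\|_1$ the $L^1$ norm. Balls $B(p,\eta)$ are closed. The letter $C$ denotes constants independent of $T$.

**Definition 1** For locally bounded measurable $h$, the equation ${}^cD^{\alpha,\rho}_{0^+}y=h$ means
$$y(t)=y(0)+\frac{\rho^{1-\alpha}}{\Gamma(\alpha)}\int_0^t s^{\rho-1}(t^\rho-s^\rho)^{\alpha-1}h(s)\,ds .$$

**Definition 2** A function $y$ is an *$\varepsilon$-solution* if, for some $u$, the pair $(y,u)$ satisfies the second line of (2.1) and $|{}^cD^{\alpha,\rho}_{0^+}y-f(y,u)|\le\varepsilon$ a.e. Let $c(T,R)$ be the least $c$ such that, for all $\varepsilon>0$, every $\varepsilon$-solution $y$ on $[0,T]$ with $\|y\|\le R$ satisfies $\|y-x\|\le c\varepsilon$ for some solution $x$. Problem (2.1) is *uniformly stable* if $\sup_Tc(T,R)<\infty$ for every $R$.

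**Remark 1** The initial value of $x$ is free, as is usual for Ulam–Hyers stability of an equation. By compactness, uniform stability gives the same estimate for bounded $\varepsilon$-solutions on $[0,\infty)$. The change of time $t\mapsto t^\rho/\rho$ reduces Definition 1 to the case $\rho=1$. **All definitions and proofs below use this new time.** A further linear change of time multiplies $f$ and $\varepsilon$ by a positive constant.

Put $S(t)=E_\alpha(-t^\alpha)$ and $r=-S'$. We use the following standard facts [12]. There is a positive function $\Theta$ with $S(t)=\int_0^\infty e^{-\lambda t}\Theta(\lambda)\,d\lambda$. The kernel $r$ is positive and decreasing, has integral $1$, and has Laplace transform $1/(1+s^\alpha)$. Also,
$$S(t)\le C(1+t)^{-\alpha},\qquad r(t)\le Ct^{\alpha-1},\qquad |r'(t)|\le Ct^{\alpha-2}.$$
Define
$$\mathcal Mw(t)=\int_0^\infty r(s)w(t-s)\,ds,\qquad \mathcal M^*\psi(t)=\int_0^\infty r(s)\psi(t+s)\,ds,$$
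where $w,\psi$ are extended by zero outside their domains. Then ${}^cD^{\alpha,1}_{0^+}y=-y+w$ is equivalent to $y=Sy(0)+\mathcal Mw$.

**Lemma 1** (i) $|\mathcal Mw(t)-\mathcal Mw(s)|\le C|t-s|^\alpha\|w\|$.

(ii) If $\chi:\mathbb R\to[0,1]$ has Lipschitz constant $1/N$, then the commutators of $\chi$ with $\mathcal M$ and $\mathcal M^*$ have norm at most $CN^{-\alpha}$ on $L^1$ and on $L^\infty$.

(iii) If $w$ is bounded, and Lipschitz near $t$, then
$$(\mathcal Mw)'(t)=\int_0^\infty r'(s)\big(w(t-s)-w(t)\big)\,ds.$$

**Proof** Translation by $h$ changes $r$ by $2\int_0^hr$ in $L^1$, which gives (i). The norms in (ii) are at most $\int_0^\infty r(s)\min(1,s/N)\,ds=N^{-1}\int_0^NS$. Formula (iii) holds for the kernels $\min(r,j)$. It passes to the limit locally uniformly, since $|r'(s)|\min(1,s)$ is integrable. □

**Lemma 2** Let $\mu\in\mathbb R\setminus\{0\}$, and let the scalar function $\psi\in L^1(0,\infty)$ satisfy $\psi=(1+\mu)\mathcal M^*\psi$ on $(0,\infty)$. If $\mu<0$, then $\psi=0$. If $\mu>0$, then $\psi$ is a multiple of $\exp(-\mu^{1/\alpha}t)$.

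**Proof** The function $h=\psi-(1+\mu)\mathcal M^*\psi\in L^1(\mathbb R)$ is supported in $(-\infty,0]$. Write $\tilde w(s)=\int e^{st}w(t)\,dt$. On the imaginary axis,
$$\tilde\psi(s)=\frac{1+s^\alpha}{s^\alpha-\mu}\,\tilde h(s).$$
The left side is holomorphic in the left half-plane. The right side is holomorphic in the right half-plane, except for a possible simple pole at $\mu^{1/\alpha}$ when $\mu>0$. Both are continuous up to the axis and vanish at infinity. The theorems of Morera and Liouville give the claim. □

**Lemma 3** The following results are known.

(i) (Wiener; [13, Chapter 2].) If $k\in L^1(\mathbb R,\mathbb R^{n\times n})$ and $I-\hat k(\omega)$ is invertible for all real $\omega$, where $\hat k$ is the Fourier transform, then $I-k*$ has an inverse $I+k_1*$ with $k_1\in L^1$.

(ii) (Ekeland [14].) If $\Psi\ge0$ is continuous on a Banach space, $w_0$ is a point and $b>0$, then some $w$ satisfies $\|w-w_0\|\le b\Psi(w_0)$ and $\Psi(w)\le\Psi(w')+\|w'-w\|/b$ for all $w'$.

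(iii) (Sard–Smale; [15, Chapter 5].) Let $B,X,Y$ be separable Banach spaces, and let $\Phi$ be a $C^\infty$ map from an open subset of $B\times X$ to $Y$. Suppose that at every zero, $D\Phi$ is onto and $D_x\Phi$ is Fredholm. Then for a residual set of $b$, the operator $D_x\Phi$ is onto at every zero of $\Phi(b,\cdot)$.

## 3 Main Results

The following condition is assumed throughout.

**(A1)** The maps $f,g$ are Lipschitz. The map $g(x,\cdot)$ is strongly monotone with constant $a>0$ and Lipschitz with constant $L_g$. For all $u,v,z\in H$,
$$\|P_{K(u)}z-P_{K(v)}z\|\le\tau\|u-v\|,\qquad\text{where }\ \tau+\sqrt{1-a^2/L_g^2}<1 .$$

As in [3], the inequality in (2.1) is the fixed point equation for $u\mapsto P_{K(u)}(u-aL_g^{-2}g(x,u))$. This map is a contraction with constant $\tau+\sqrt{1-a^2/L_g^2}$ and is Lipschitz in $x$. Its fixed point $U(x)$ is therefore Lipschitz. Put
$$F(x)=f(x,U(x)),\qquad G(x)=x+F(x),\qquad Z=F^{-1}(0).$$
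We call $F$ the *reduced field* and the points of $Z$ *equilibria*. Let $L\ge1$ be a Lipschitz constant of $G$, and let $\partial G$ be its Clarke Jacobian, an upper semicontinuous map with compact convex values [16].

For $\xi\in\mathbb R^n$ and bounded measurable $y$ on $[0,T]$, define the *defect*
$$\mathcal D(\xi,y)=y-S\xi-\mathcal MG(y).$$
Solutions are the zeros of $\mathcal D$, and an $\varepsilon$-solution satisfies $\|\mathcal D(y(0),y)\|\le\varepsilon$. On other intervals the defect is defined by translation.

**Definition 3** An *entire solution* is a bounded continuous $z:\mathbb R\to\mathbb R^n$ with $z=\mathcal MG(z)$. A *trajectory* is either a solution on $[0,\infty)$, *starting at* $z(0)$, or an entire solution with a limit $p$ at $-\infty$, *starting at* $p$. In the second case $p\in Z$.

We write $\bar z=G(z)$ on the domain of $z$. If that domain begins at $0$, we set $\bar z=z(0)$ at negative times. Then $z=\mathcal M\bar z$ in all cases.

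The remaining conditions are used only where stated.

**(A2)** There is $R_0$ such that $\langle F(x),x\rangle<0$ for $|x|\ge R_0$.

**(A3)** $F$ is $C^1$ near each equilibrium.

**(A4)** There is a closed set $\Sigma$, disjoint from $Z$, such that $F$ is $C^2$ off $\Sigma$ and $F''$ is bounded on bounded subsets of $\mathbb R^n\setminus\Sigma$. For each trajectory $z$ and bounded interval $J$,
$$\operatorname{meas}\{t\in J:\operatorname{dist}(z(t),\Sigma)\le\delta\}=O(1/|\log\delta|)\quad\text{as }\delta\to0 .$$

Conditions (A3) and (A4) hold if $F\in C^2$. For piecewise smooth $F$, they say that equilibria avoid the switching set and trajectories do not linger near it.

**Definition 4** An *adjoint solution* along a trajectory $z$ is an integrable function $\psi$ on the domain of $z$ such that
$$\psi=A^{\mathsf T}\mathcal M^*\psi\quad\text{a.e., for some measurable }A(t)\in\partial G(z(t)).$$
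If the domain is $[0,\infty)$, we also require $\int_0^\infty S\psi=0$. Problem (2.1) is *Morse–Smale* if the following hold.

**(M1)** Every equilibrium $p$ is *hyperbolic*: $\det((i\omega)^\alpha I-F'(p))\ne0$ for all real $\omega$.

**(M2)** Every trajectory converges to an equilibrium as $t\to+\infty$. There is no *cycle*, that is, no finite cyclic sequence of nonconstant entire trajectories, each ending where the next starts.

**(M3)** Every adjoint solution along every trajectory is zero.

**Remark 2** Along entire trajectories, (M3) is modelled on Palmer's adjoint form of transversality [17]. Along solutions on $[0,\infty)$, it expresses that the $n$ initial values can control the unstable directions at the limit. For ordinary differential equations this second requirement is automatic.

**Lemma 4** (i) The equation $\mathcal D(\xi,y)=d$ has exactly one solution $y$ for each $\xi$ and bounded $d$. There is $\lambda_0>0$ such that any two such solutions satisfy
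$$|y_1(t)-y_2(t)|\le2e^{\lambda_0t}\Big(|\xi_1-\xi_2|+\sup_se^{-\lambda_0s}|d_1(s)-d_2(s)|\Big).$$

(ii) Put $\gamma(T,R)=1+Lc(T,R+1)$. If $\|y\|\le R$ and $\|\mathcal D(\xi,y)\|\le\varepsilon\le1$ on $[0,T]$, then some solution $x$ satisfies
$$\max(|x(0)-\xi|,\|x-y\|)\le\gamma(T,R)\varepsilon.$$

(iii) Under (A2), every solution satisfies $\|x\|\le\max(|x(0)|,R_0)$.

**Proof** (i) If $1+\lambda_0^\alpha\ge2L$, then $y\mapsto\mathcal MG(y)$ is a $\frac12$-contraction for the norm $\sup e^{-\lambda_0t}|y(t)|$.

(ii) The function $\tilde y=y-\mathcal D(\xi,y)$ equals $S\xi+\mathcal M(G(\tilde y)+h)$, where $h=G(y)-G(\tilde y)$. So it is an $L\varepsilon$-solution with $\tilde y(0)=\xi$ and $\|\tilde y\|\le R+1$. Apply Definition 2.

(iii) For $R\ge R_0$ and small $s>0$, the map $x\mapsto x+sF(x)$ sends $B(0,R)$ into itself. After rescaling time, this map is $G$. The Picard iterates are then averages of points of the ball. □

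By Lemma 1(i), uniformly bounded solutions are uniformly Hölder continuous. Hence uniformly bounded translates of trajectories, whose domains exhaust $\mathbb R$, have a subsequence converging locally uniformly to an entire solution.

The next lemma is the basic obstruction. Well-separated motions can be delayed independently, but solutions depend on only $n$ parameters. The iteration in its proof is that of Graves [18].

**Lemma 5** Given $R,\Delta,\ell>0$, there is $Q$, independent of $T$, with the following property. Call subsets of $[0,T]$ *separated* if their distances from each other and from $\{0,T\}$ are at least $Q\gamma(T,R+1)$. Then a solution $x$ on $[0,T]$ with $\|x\|\le R$ has

(i) at most $n$ separated intervals $[s_i,t_i]$ of length at most $\ell$ with $|x(t_i)-x(s_i)|\ge\Delta$;

(ii) at most $n$ separated times $t_i$ with $|F(x(t_i))|\ge\Delta$.

**Proof** (i) Suppose there are $n+1$ such intervals. Write $\gamma=\gamma(T,R+1)$, give $\mathbb R^{n+1}$ the maximum norm, and put
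$$e_i=\frac{x(t_i)-x(s_i)}{|x(t_i)-x(s_i)|^2},\qquad \Lambda(w)=\Big(\int_{s_i}^{t_i}\langle e_i,w(t)\rangle\,dt\Big)_{i=1}^{n+1}.$$
Let $w$ be a solution with $\|w-x\|\le\delta:=\min(1,\Delta/16)$, and let $\theta\in\mathbb R^{n+1}$ be small. Define a continuous $\sigma$ by requiring that $\sigma(t)-t$ equal $\theta_i$ on $[s_i,t_i]$, vanish for $t\le0$ and at $T$, and be affine in between. Then $|\sigma'-1|\le\mu:=2|\theta|/(Q\gamma)\le\frac12$.

The function $y=w\circ\sigma$ satisfies
$$y(t)=\int_{-\infty}^t r(\sigma(t)-\sigma(s))\,\sigma'(s)\,\bar w(\sigma(s))\,ds .$$
Both this kernel and $r(t-s)$ lie between $(1-\mu)r((1+\mu)(t-s))$ and $(1+\mu)r((1-\mu)(t-s))$. The integrals of these bounds differ by at most $6\mu$. Hence $\|\mathcal D(w(0),y)\|\le C\mu$, and Lemma 4(ii) gives a solution $w^+$ with $\|w^+-y\|\le C|\theta|/Q$.

Next,
$$\Lambda_i(y)-\Lambda_i(w)=\int_0^{\theta_i}\langle e_i,w(t_i+s)-w(s_i+s)\rangle\,ds .$$
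The integrand differs from $1$ by at most $(2\delta+C|\theta|^\alpha)/\Delta\le\frac14$. For $Q$ large, depending only on $R,\Delta,\ell$ and the system, we obtain
$$|\Lambda(w^+)-\Lambda(w)-\theta|\le\tfrac12|\theta|,\qquad\|w^+-w\|\le C|\theta|^\alpha. \tag{3.1}$$

Let $\zeta$ be close to $\Lambda(x)$. Starting from $w_0=x$, apply (3.1) repeatedly with $\theta=\zeta-\Lambda(w_j)$. These vectors decrease geometrically. The $w_j$ therefore stay within $\delta$ of $x$ and converge to a solution $w$ with $\Lambda(w)=\zeta$. Thus the Lipschitz map $w(0)\mapsto\Lambda(w)$ from $\mathbb R^n$ to $\mathbb R^{n+1}$ has an image with nonempty interior, which is impossible.

(ii) We have $F(x(t))=\int_0^\infty r(s)(\bar x(t)-\bar x(t-s))\,ds$. Therefore, for $t\ge\ell_1$,
$$|F(x(t))|\le L\max_{0\le s\le\ell_1}|x(t)-x(t-s)|+CS(\ell_1).$$
Choose $\ell_1$ with $CS(\ell_1)\le\Delta/2$, apply (i) with $\ell_1$ and $\Delta/(2L)$, and enlarge $Q$. □

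**Lemma 6** Let (A3) hold and let $p$ be a hyperbolic equilibrium. For a function $z$, put $m(t)=\sup_{s\le t}|z(s)-p|$. There is $\kappa>0$ such that the following hold for all small $\eta>0$.

(i) If a solution or entire solution satisfies $|z-p|\le\eta$ on $[t-N,t+N]$, then $|z(t)-p|\le CN^{-\alpha}m(t+N)$.

(ii) If an entire solution satisfies $m(t)\le\eta$, then $m(t-s)\le Ce^{-\kappa s}m(t)$ for $s\ge0$.

(iii) Let $z_k$ be uniformly bounded trajectories with $|z_k-p|\le\eta$ on $[t_k-N_k,t_k]$ and equality at $t_k$, where $N_k\to\infty$. Then a subsequence of $z_k(t_k+\cdot)$ converges locally uniformly to an entire trajectory $z$ starting at $p$, with $|z(0)-p|=\eta$.

(iv) Let $\chi$ be as in Lemma 1(ii), and let $A(t)\in\overline{\rm co}\,\partial G(B(p,2\eta))$ wherever $\chi(t)>0$. Then, for $\psi\in L^1(\mathbb R)$,
$$\|\chi\psi\|_1\le C\|\chi(\psi-A^{\mathsf T}\mathcal M^*\psi)\|_1+CN^{-\alpha}\|\psi\|_1 .$$

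**Proof** The operator $\mathcal L_p=I-\mathcal MG'(p)$ has symbol $((i\omega)^\alpha I-F'(p))/(1+(i\omega)^\alpha)$. By Lemma 3(i), it is invertible on $L^\infty$, and $\mathcal L_p^*=I-G'(p)^{\mathsf T}\mathcal M^*$ is invertible on $L^1$. Let $C_0$ bound both inverses. Take $\eta$ so small that $G$ is $C^1$ near $B(p,2\eta)$ and $|G'-G'(p)|\le1/(2C_0)$ there.

For (i), let $\chi$ be the tent function on $[t-N,t+N]$ with $\chi(t)=1$, and put $w=\chi(z-p)$. Then $w=\chi\mathcal Mh$, where $h=(\bar z-p)1_{(-\infty,t+N]}$. Lemma 1(ii) gives
$$\|\mathcal L_pw\|\le\|w\|/(2C_0)+CN^{-\alpha}m(t+N),$$
which proves (i). In the setting of (ii), it follows that $m(t'-N)\le m(t')/2$ for all $t'\le t$ and a fixed large $N$. This proves (ii). Statement (iii) follows from compactness and (ii).

Finally, Lemma 1(ii) gives
$$\|\mathcal L_p^*(\chi\psi)\|_1\le\|\chi(\psi-A^{\mathsf T}\mathcal M^*\psi)\|_1+\|\chi\psi\|_1/(2C_0)+CN^{-\alpha}\|\psi\|_1,$$
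which proves (iv). □

Under (A2), (A3) and (M1), the set $Z$ is finite. We then fix one $\eta$ for all equilibria, with the balls $B(p,2\eta)$ disjoint. A time $t$ is *active* for $y$ if $\operatorname{dist}(y(t),Z)\ge\eta$.

**Lemma 7** Assume (A2), (A3), (M1) and (M2). For each $R$ there is $N_R$ such that the active times of any solution with $|x(0)|\le R$ can be covered by $N_R$ unit intervals. If $x_k$ are such solutions and $t_k\to\infty$, every locally uniform limit of $x_k(t_k+\cdot)$ is a trajectory.

**Proof** Suppose that $x_k$ needs more than $k$ intervals. A subsequence converges locally uniformly to a solution $z_0$, which tends to some $p_1\in Z$. Choose $b$ with $|z_0-p_1|\le\eta/2$ on $[b,\infty)$. For large $k$, the solution $x_k$ has a first active time $t_k^1>b$, and $t_k^1\to\infty$. By Lemma 6(iii), a subsequence of $x_k(t^1_k+\cdot)$ converges to a nonconstant entire trajectory $z_1$ from $p_1$ to some $p_2$.

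Repeat the argument with $z_1$ in place of $z_0$. At each stage, the active times already passed are covered by a number of intervals independent of $k$, so the process never stops. Since $Z$ is finite, it produces a cycle, contrary to (M2).

For a limit $z$ as in the last assertion, the set $\{t:\operatorname{dist}(z(t),Z)>\eta\}$ contains at most $N_R$ points with mutual distances greater than $1$. So it is bounded, and Lemma 6(ii) shows that $z$ has a limit at $-\infty$. □

**Lemma 8** Let (A2) and (A3) hold, and let (2.1) be Morse–Smale. For each $R$ there are $\delta\in(0,1]$ and $C_1$ such that
$$\|\psi\|_1\le C_1\Big(\|\psi-A^{\mathsf T}\mathcal M^*\psi\|_{L^1(0,\infty)}+\Big|\int_0^\infty S\psi\Big|\Big) \tag{3.2}$$
whenever $\psi\in L^1(0,\infty)$, $x$ is a solution with $|x(0)|\le R$, and $A(t)\in\overline{\rm co}\,\partial G(B(x(t),\delta))$ is measurable.

**Proof** Otherwise there are $x_k,A_k,\psi_k$ and $\delta_k\to0$ such that $\|\psi_k\|_1=1$ and the bracket in (3.2) tends to zero. We first show that
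$$\sup_{t\ge0}\int_t^{t+1}|\psi_k|\to0. \tag{3.3}$$

Take any $t_k\ge0$ and pass to subsequences. If $t_k\to\infty$, translate all functions by $t_k$. If $t_k$ is bounded, do not translate. By Lemma 7, $x_k$ converges locally uniformly to a trajectory $z$. The functions $\phi_k=\mathcal M^*\psi_k$ converge in $L^1_{\rm loc}$ to some $\phi$, by the Kolmogorov–Riesz criterion. Also $A_k\to A$ weak-$*$, and $A(t)\in\partial G(z(t))$ a.e. by upper semicontinuity and Mazur's lemma.

Hence $\psi_k\to\psi:=A^{\mathsf T}\phi$ weakly in $L^1$ on bounded subintervals of the domain of $z$, and $\|\psi\|_1\le1$. It follows that $\int\langle\psi_k,w\rangle\to\int\langle\psi,w\rangle$ for every bounded $w$ vanishing at infinity. Taking $w=\mathcal M\zeta$ with $\zeta\in C_c$ gives $\phi=\mathcal M^*\psi$. In the untranslated case, taking $w$ to be $S$ times a constant vector gives $\int S\psi=0$. By (M3), $\psi=0$, so $\phi=0$. Thus $\psi_k=A_k^{\mathsf T}\phi_k+o(1)$ tends to zero strongly in $L^1_{\rm loc}$. This proves (3.3).

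Now fix $N$. For $p\in Z$, let $\Omega_{k,p}=\{t>0:|x_k(t)-p|<\eta\}$ and
$$\chi_{k,p}(t)=\min\big(1,\operatorname{dist}(t,\mathbb R\setminus\Omega_{k,p})/N\big).$$
Lemma 6(iv) gives $\|\chi_{k,p}\psi_k\|_1\le CN^{-\alpha}+o(1)$. A time $t\ge0$ at which no $\chi_{k,p}$ equals $1$ lies within $N$ of $0$ or of an active time. By Lemma 7 and (3.3), the integral of $|\psi_k|$ over such times tends to zero. Hence $1\le CN^{-\alpha}$, which is false for large $N$. □

**Theorem 1** Assume only (A1). If (2.1) is uniformly stable, then every bounded solution on $[0,\infty)$ converges to an equilibrium.

**Proof** Let $x$ be a bounded solution. Since $\gamma$ is bounded in $T$, Lemma 5(ii) gives $F(x(t))\to0$. The limit set $Z_0$ of $x$ is therefore a compact connected subset of $Z$. Suppose it contains two points $p\ne q$.

Given $\delta>0$, join $p$ to $q$ by a finite chain in $Z_0$ with steps at most $\delta$. Choose $\ell_0$ with $S(\ell_0)\le\delta$. Let $y$ be a step function that starts at $p$ and traverses the chain $n+1$ times, in alternating directions. It rests for time $\ell_0$ at each intermediate point, and for time $N\ge\ell_0$ before, between and after the traversals. Extend $y$ by $p$ to negative times. Since $G(y)=y$,
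$$|\mathcal D(p,y)(t)|=\Big|\int_0^\infty r(s)(y(t)-y(t-s))\,ds\Big|\le\delta(1+\operatorname{diam}Z_0).$$

By uniform stability and Lemma 4(ii), we can fix $\delta$ so that, for every $N$, some solution lies within $\min(1,|p-q|/3)$ of $y$. This solution moves by at least $|p-q|/3$ on each of $n+1$ intervals whose lengths do not depend on $N$. For large $N$ they are separated, contradicting Lemma 5(i). □

**Theorem 2** Assume (A1)–(A3). If (2.1) is Morse–Smale, then it is uniformly stable.

**Proof** Fix $R$, and take $\delta,C_1$ from Lemma 8 for the radius $R+1$. Give $X=\mathbb R^n\times L^\infty(0,T)$ the maximum norm, and let $\mathcal S=\mathcal D^{-1}(0)\subset X$. Let $\varepsilon<\delta/(8C_1)$. We claim that if $w_0=(\xi,y)$ has $|\xi|\le R$ and $\|\mathcal D(w_0)\|\le\varepsilon$, then
$$\operatorname{dist}(w_0,\mathcal S)<\delta/4\quad\Longrightarrow\quad\operatorname{dist}(w_0,\mathcal S)\le2C_1\varepsilon. \tag{3.4}$$

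Choose $(x(0),x)\in\mathcal S$ within $\delta/4$ of $w_0$. Let $G_\nu$ be a mollification of $G$ at scale $\nu<\delta/4$, and let $\mathcal D_\nu$ be the corresponding defect. It is $C^1$ on $X$ and differs from $\mathcal D$ by at most $L\nu$. At any point within $\delta/4$ of $w_0$, its derivative has the form
$$(v_0,v)\mapsto v-Sv_0-\mathcal M(Av),\qquad A(t)\in\overline{\rm co}\,\partial G(B(x(t),\delta)).$$
This is the adjoint of the map $\psi\mapsto(-\int S\psi,\ \psi-A^{\mathsf T}\mathcal M^*\psi)$ on $L^1(0,T)$. Extend $\psi$ by zero and $A$ by $G_\nu'(x(t))$ for $t>T$. By (3.2) and the Hahn–Banach theorem, every $d\in L^\infty(0,T)$ has a preimage of norm at most $C_1\|d\|$.

Apply Lemma 3(ii) with $\Psi=\|\mathcal D_\nu\|$ and $b=2C_1$. For small $\nu$, the resulting point satisfies
$$\|w-w_0\|\le2C_1(\varepsilon+L\nu)<\delta/4.$$
Moving from $w$ along such a preimage of $-\mathcal D_\nu(w)$ gives $\Psi(w)\le(1-s/2)\Psi(w)+o(s)$ as $s\downarrow0$. So $\mathcal D_\nu(w)=0$ and $\|\mathcal D(w)\|\le L\nu$. By Lemma 4(i), $\operatorname{dist}(w,\mathcal S)\le2e^{\lambda_0T}L\nu$. Letting $\nu\to0$ proves (3.4).

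Now let $y$ be an $\varepsilon$-solution with $\|y\|\le R$. For $\theta\in[0,1]$, solve $\mathcal D(y(0),y_\theta)=\theta\mathcal D(y(0),y)$. The distance from $(y(0),y_\theta)$ to $\mathcal S$ is continuous in $\theta$ and vanishes at $\theta=0$. By (3.4), it avoids the interval $(2C_1\varepsilon,\delta/4)$. At $\theta=1$ it is therefore at most $2C_1\varepsilon$.

If instead $\varepsilon\ge\delta/(8C_1)$, the solution with $x(0)=y(0)$ satisfies $\|x-y\|\le2\max(R,R_0)\le C\varepsilon$. Neither bound depends on $T$. □

**Theorem 3** Assume (A1)–(A3). Suppose that (M1) or (M2) fails, or that (A4) holds and (M3) fails. Then, in the original time variable, there is $R$ with
$$\liminf_{T\to\infty}\frac{c(T,R)}{T^{\alpha\rho}}>0 .$$
Consequently, under (A1)–(A4) the following are equivalent:

(a) problem (2.1) is uniformly stable;

(b) $\liminf_{T\to\infty}c(T,R)/T^{\alpha\rho}=0$ for every $R$;

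(c) problem (2.1) is Morse–Smale.

**Proof** Assume (b). In the new time, for every $R$ we have
$$\gamma(T,R)=o(T^\alpha)\quad\text{along some sequence }T\to\infty. \tag{3.5}$$
We prove (M1), (M2) and, under (A4), (M3). Together with Theorem 2, this gives all the assertions.

*Step 1: a test inequality.* Suppose $\|y\|\le R$ and $\mathcal D(\xi,y)=\varepsilon d$, with $\|d\|\le1$ and $0<\varepsilon\le1$. Let $x$ be given by Lemma 4(ii). Let $A(t),\beta(t)$ be bounded and satisfy
$$|G(y)-G(x)-A(y-x)|\le\beta|y-x|.$$
Subtract the equations for $y$ and $x$, and pair with $\psi\in L^1(0,T)$. This gives
$$\Big|\int_0^T\langle\psi,d\rangle\Big|\le\gamma(T,R)\Big(\|\psi-A^{\mathsf T}\mathcal M^*\psi\|_{L^1(0,T)}+\Big|\int_0^TS\psi\Big|+\int_0^T\beta|\mathcal M^*\psi|\Big). \tag{3.6}$$

*Step 2: proof of (M1).* Suppose $p\in Z$ and $F'(p)^{\mathsf T}\zeta=(i\omega)^\alpha\zeta$ for a unit vector $\zeta\in\mathbb C^n$. Then $e^{-i\omega t}\zeta$ solves $\psi=G'(p)^{\mathsf T}\mathcal M^*\psi$ on $\mathbb R$. Let $\psi$ be the restriction to $[0,T]$ of its real or imaginary part, chosen so that $\|\psi\|_1\ge T/2$. With $A=G'(p)$, the first two terms in the bracket in (3.6) are at most $C\int_0^TS\le CT^{1-\alpha}$.

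Take $d=\psi/|\psi|$, with $d=0$ where $\psi=0$, and solve $\mathcal D(p,y)=\varepsilon d$. As $\varepsilon\to0$, both $y$ and $x$ tend uniformly to $p$, so we may take $\beta\to0$. Hence $T/2\le C\gamma(T,|p|+1)T^{1-\alpha}$, contradicting (3.5).

*Step 3: proof of (M2).* Suppose that there is a nonconvergent trajectory or a cycle. Let $R$ bound it and $Z$. Let $T$ run through a sequence as in (3.5) for the radius $R+2$, and put $N=T/(4(n+2)^2)$. We use the following observation.

$(*)$ For large $T$, functions bounded by $R$ with defect $O(T^{-\alpha})$ on $[0,T]$ cannot have $n+1$ active times at distance at least $N$ from each other and from $\{0,T\}$.

Indeed, Lemma 4(ii) gives a solution at distance $o(1)$. At these times $|F|$ is bounded below along that solution, and $N/\gamma(T,R+2)\to\infty$. This contradicts Lemma 5(ii).

Let $w$ be a fixed trajectory bounded by $R$. Apply $(*)$ to $w$ or, if $w$ is entire, to $w(\cdot-N)$. In the latter case we take for $\xi$ the starting point, and the defect is $O(e^{-\kappa N})$ by Lemma 6(ii). We find that, for large $T$,
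$$w\text{ has no active time in one of the intervals }[(4j+1)N,(4j+4)N],\quad0\le j\le n. \tag{3.7}$$

We next find a nonempty set $P\subset Z$ and, for each $q\in P$, an entire trajectory $z_q$ bounded by $R$ with two properties:

- $z_q$ starts at $q$ and $|z_q(0)-q|=\eta$;
- if $|z_q-q'|<\eta$ on a sufficiently long interval, where $q'\in Z$, then $q'\in P$.

For a cycle, take its equilibria and suitable translates of its trajectories. These do leave $B(q,\eta)$, by Lemma 6(i). For a nonconvergent trajectory $z$, let $P$ consist of those $q$ for which $z$ stays in $B(q,\eta)$ on arbitrarily long subintervals of $[0,\infty)$. This set is nonempty by (3.7). By Lemma 6(i), $z$ cannot remain in such a ball forever. So Lemma 6(iii), applied at exit times, gives $z_q$ as a limit of forward translates of $z$. The second property is inherited from $z$.

Apply (3.7) and Lemma 6(i) to the finitely many $z_q$. For large $T$, we obtain $b_q\in[3N,(4n+3)N]$ and $q'\in P$ with
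$$|z_q-q'|\le CN^{-\alpha}\quad\text{on }[b_q-N,b_q].$$
Choose $q_0\in P$ and put $q_{j+1}=q_j'$. Define $y$ on $[0,T]$ by placing the pieces $z_{q_j}|_{[-N,b_{q_j})}$, $0\le j\le n$, one after another, followed by the constant $q_{n+1}$. Extend $y$ by $q_0$ to negative times.

Each piece is the restriction of an entire solution $w$. By the last estimate and Lemma 6(ii), $|y-w|\le CN^{-\alpha}$ on the interval of length $N$ preceding the piece. On the piece, therefore,
$$|\mathcal D(q_0,y)|=|\mathcal M(G(w)-G(y))|\le CN^{-\alpha}+CS(N)=O(T^{-\alpha}).$$
The $n+1$ times corresponding to $z_{q_j}(0)$ are active, which contradicts $(*)$.

*Step 4: proof of (M3) under (A4).* Let $\psi\ne0$ be an adjoint solution along a trajectory $z$ starting at $\xi$. The limits of $z$ at infinity lie outside $\Sigma$. So the estimate in (A4) holds on the whole domain of $z$, and $A=G'(z)$ a.e.

The function $\psi$ is bounded. Indeed, $|\psi|\le(L\mathcal M^*)^j|\psi|$, and the $j$-fold convolution of $r$ is bounded when $j\alpha>1$. Lemma 6(iv), applied at each infinite end, gives
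$$\int_{|t|\ge N}|\psi|=O(N^{-\alpha}). \tag{3.8}$$

Fix a compactly supported $d_0$ with $\|d_0\|\le\frac12$ and $\int\langle\psi,d_0\rangle>0$. Let $T$ run through (3.5) for $R=\|z\|+1$. Choose an interval $J$ of length $T$ and a number $\varepsilon$ as follows.

- If $z$ is defined on $[0,\infty)$, let $J=[0,T]$ and $\varepsilon=e^{-(\lambda_0+1)T}$.
- If $z$ is entire, let $J=[-(1-\theta)T,\theta T]$ and $\varepsilon=e^{-\kappa T/4}$, where $\theta=\min(\frac12,\frac{\kappa}{8\lambda_0})$.

On $J$, the defect $\mathcal D(\xi,z)$ is zero in the first case and $O(e^{-\kappa T/2})$ in the second. Solve
$$\mathcal D(\xi,y)=\mathcal D(\xi,z)+\varepsilon d_0=:\varepsilon d .$$
Then $d=d_0+o(1)$ uniformly. By Lemma 4(i) and (ii), both $y$ and the solution $x$ of Step 1 lie within $\delta=e^{-\kappa'T}$ of $z$, for some $\kappa'>0$ and all large $T$.

Apply (3.6) on $J$ to $\psi1_J$. The left side tends to a positive number. The first term in the bracket is at most $L\int_{\max J}^\infty|\psi|$. The second is at most $\int_T^\infty|\psi|$ in the first case, and at most $S(T/4)\|\psi\|_1+\int_{t<-T/4}|\psi|$ in the second. By (3.8), these are all $O(T^{-\alpha})$.

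In the third term, we may take $\beta=C\delta$ where $\operatorname{dist}(z,\Sigma)>\delta$, and $\beta=2L$ elsewhere. By (A4), this term is $O(1/T)$. So the right side of (3.6) tends to zero by (3.5), a contradiction. □

We now consider the case $F=-\nabla V$. The energy used below is of the type introduced for Volterra equations by Levin and Londen; see [13].

**Lemma 9** Assume (A2) and $F=-\nabla V$. A nonconstant trajectory $z$ starting at $p$ satisfies $\sup_{s\ge t}V(z(s))<V(p)$ for every $t$ interior to its domain. If $Z$ is finite, then (M2) holds.

**Proof** We first check regularity. If $z$ is a solution on $[0,\infty)$, then $z(\theta\,\cdot)$ solves the equation with field $\theta^\alpha F$. By Lemma 4(i), $z$ is therefore locally Lipschitz on $(0,\infty)$. If $z$ is entire, write $r=(r-h)^++\min(r,h)$, with $h$ so large that $L\|(r-h)^+\|_1\le\frac12$. The second summand has total variation $2h$ on $\mathbb R$. Taking differences in $z-p=\mathcal M(\bar z-p)$ gives
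$$\operatorname{Lip}\big(z|_{(-\infty,t]}\big)\le4hL\,m(t),\qquad m(t)=\sup_{s\le t}|z(s)-p|. \tag{3.9}$$

Put $\mathcal E=V(z)+\frac12(\mathcal M|\bar z|^2-|z|^2)$. By Jensen's inequality, $\mathcal E\ge V(z)$. Also $\mathcal E$ tends to $V(p)$ at the left end of the domain. Lemma 1(iii) gives
$$\mathcal E'(t)=\tfrac12(\mathcal M|\bar z|^2)'(t)-\langle\bar z(t),z'(t)\rangle=\tfrac12\int_0^\infty r'(s)\,|\bar z(t-s)-\bar z(t)|^2\,ds .$$
If this vanishes at some $t$, then $z$ equals an equilibrium up to time $t$, and hence always. So $\mathcal E$ is strictly decreasing, which proves the first claim and excludes cycles.

Since $\mathcal E$ is bounded, Fatou's lemma shows that $G(w)$ is constant for every limit $w$ of translates $z(t_k+\cdot)$ with $t_k\to\infty$. Hence $w=\mathcal MG(w)$ is an equilibrium. The limit set of $z$ is thus a connected subset of $Z$, and it is a point if $Z$ is finite. □

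**Lemma 10** In Lemma 9, let $V$ be smooth and, if $z$ is entire, let $F'(p)$ be invertible. Let $\psi$ be an adjoint solution along $z$, and put $\phi=\mathcal M^*\psi$. If $\int\langle\phi,\nabla W(z)\rangle\,dt=0$ for all $W\in C_c^\infty(\mathbb R^n)$, then $\psi=0$.

**Proof** We first show that $\langle z-p,z'\rangle>0$ on an initial interval.

Suppose the domain is $[0,\infty)$, so that $F(p)\ne0$. Differentiating $z(\theta t)$ at $\theta=1$ shows that $v=tz'$ solves ${}^cD^{\alpha,1}_{0^+}v=\alpha F(z)+F'(z)v$ with $v(0)=0$. Hence, as $t\downarrow0$,
$$tz'(t)=\frac{t^\alpha}{\Gamma(\alpha)}\big(F(p)+o(1)\big),\qquad z(t)-p=\frac{t^\alpha}{\Gamma(\alpha+1)}\big(F(p)+o(1)\big),$$
and the claim follows.

Suppose $z$ is entire. The matrix $F'(p)$ is symmetric and invertible, so $p$ is hyperbolic. Given $t_k\to-\infty$, put $w_k=(z(t_k+\cdot)-p)/m(t_k)$ on $(-\infty,0]$. By (3.9) and Lemma 6(ii), a subsequence converges uniformly to an integrable $w$ with $\|w\|=1$ and $w=\mathcal MG'(p)w$. Diagonalize $F'(p)$ and apply Lemma 2 with time reversed. This gives $w(s)=\sum_j e^{\kappa_js}\zeta_j$, with $\kappa_j>0$ and orthogonal $\zeta_j$. By Lemma 1(iii) and dominated convergence,
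$$\langle w_k(0),w_k'(0)\rangle\to\sum_j\kappa_j|\zeta_j|^2>0.$$
Since $(t_k)$ was arbitrary, the claim follows.

Together with Lemma 9, this shows that for small $\delta$, the set $J=\{t:|z(t)-p|<\delta\}$ is an initial interval on which $|z-p|$ is strictly increasing. Take $W(x)=\chi(|x-p|)l(x)$, where $l$ is affine and $\chi\in C_c^\infty[0,\delta)$ is constant near $0$. The choice $l=1$ gives $\langle\phi,z-p\rangle=0$ a.e. on $J$. Linear $l$ then give $\phi=0$ a.e. on $J$, and so $\psi=0$ there.

Let $t_1=\sup J$. For $t<t_1$,
$$\phi(t)=\int_0^\infty\lambda\Theta(\lambda)e^{-\lambda(t_1-t)}\Big(\int_{t_1}^\infty e^{-\lambda(s-t_1)}\psi(s)\,ds\Big)d\lambda .$$
This analytic function vanishes on $J$, hence for all $t<t_1$. Since $\Theta>0$, two applications of uniqueness for the Laplace transform give $\psi=0$. □

To formulate genericity, fix functions $W_j\in C_c^\infty(\mathbb R^n)$, $j\ge1$, whose span is dense in $C_c^\infty$ for the $C^1$ norm. Normalize them so that the derivatives of $W_j$ up to order $j+1$ have norm at most $1$. The proof below follows the functional-analytic approach to generic transversality of Brunovský and Poláčik [19].

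**Theorem 4** Let $V_0\in C^\infty(\mathbb R^n)$ have bounded Hessian and satisfy $\langle\nabla V_0(x),x\rangle\ge|x|$ for large $|x|$. For a residual set of $b$ in the open unit ball of $\ell^1$, the system with reduced field
$$F_b=-\nabla\Big(V_0+\sum_jb_jW_j\Big)$$
is Morse–Smale, and hence uniformly stable.

**Proof** Each $F_b$ is smooth and Lipschitz and satisfies (A2). The map $(b,x)\mapsto F_b(x)$ is a submersion. So for a residual set of $b$, all equilibria are nondegenerate. For these $b$, (M1) holds because $F_b'$ is symmetric, and (M2) holds by Lemma 9. Constant entire trajectories satisfy (M3) by Lemma 3(i). Constant solutions on $[0,\infty)$ satisfy it by Lemma 2, since $S>0$.

It remains to treat nonconstant trajectories. Put $G_b=\mathrm{id}+F_b$ and consider the smooth maps
$$\Phi(b,z)=z-\mathcal MG_b(z)\ \text{ on }Y=C([-\infty,\infty],\mathbb R^n),$$
$$\Phi(b,\xi,z)=z-S\xi-\mathcal MG_b(z)\ \text{ on }Y=C([0,\infty],\mathbb R^n).$$
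Write $p=z(-\infty)$ in the first case, $p=\xi$ in the second, and $q=z(\infty)$. Restrict $\Phi$ to the open set where $p\ne q$ and $F_b'$ is invertible at the values of $z$ at the infinite ends.

At a zero of $\Phi$, let $\mathcal L$ be its derivative in the variables other than $b$. We check that $\mathcal L$ is Fredholm. By the Arzelà–Ascoli theorem, an $L^1$ convolution composed with multiplication by a continuous function vanishing at infinity is compact on $Y$. So is its commutator with a continuous cutoff $\chi$ that equals $0$ for $t\le1$ and $1$ for $t\ge2$. By Lemma 3(i), $\chi\mathcal L_q^{-1}+(1-\chi)\mathcal L_p^{-1}$ is therefore a two-sided inverse of $D_z\Phi$ modulo compact operators. On the half-line, replace $\mathcal L_p^{-1}$ by the identity; the variable $\xi$ adds only finitely many dimensions.

The range of $D\Phi$ is consequently closed. Let a vector measure annihilate it. Variations of $z$ that vanish at infinity show that, on finite times, this measure is $\psi\,dt$ with $\psi=G_b'(z)^{\mathsf T}\mathcal M^*\psi$. General variations of $z$ then show that it has no atoms at infinity, because $F_b'$ is invertible there. Variations of $\xi$ give $\int S\psi=0$. Variations of $b$ give $\int\langle\mathcal M^*\psi,\nabla W_j(z)\rangle=0$ for all $j$. By Lemma 10, $\psi=0$. Hence $D\Phi$ is onto.

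By Lemma 3(iii), for a residual set of $b$ the operator $\mathcal L$ is onto at every zero. For $b$ also in the first residual set, every nonconstant trajectory is such a zero, by Lemma 9. Any adjoint solution along it annihilates the range of $\mathcal L$, and so vanishes. This proves (M3), and Theorem 2 applies. □

**Theorem 5** Let $n=1$ and assume (A1)–(A3). If $F'(p)\ne0$ at every equilibrium, then (2.1) is uniformly stable. Otherwise $\liminf_{T\to\infty}c(T,R)/T^{\alpha\rho}>0$ for some $R$, in the original time variable.

**Proof** The second assertion follows from Theorem 3. For the first, rescale time so that $\operatorname{Lip}F\le\frac12$, which makes $G$ increasing. Condition (M1) holds by assumption. Since $F$ is a gradient, (M2) holds by Lemma 9. Constant trajectories are treated as in Theorem 4.

Let $z$ be a nonconstant trajectory from $p$ to $q$. Picard iteration preserves order, so $z$ cannot cross an equilibrium lying strictly between $p$ and $q$. There is therefore no such equilibrium. Since $V(q)<V(p)$, it follows that $F'(q)<0$.

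Thus any adjoint solution has $0<A(t)\le\vartheta<1$ for $t\ge t_0$. This gives $\|\psi\|_{L^1(t_0,\infty)}\le\vartheta\|\psi\|_{L^1(t_0,\infty)}$, so $\psi=0$ after $t_0$. Going backwards in steps of length $h$, where $L\int_0^hr<1$, gives $\psi=0$ everywhere. Now apply Theorem 2. □

## 4 An Example

**Example 1** For $0<\mu\le2$, consider the following quasi-variational variant of the example in [3]:
$$
\begin{cases}
{}^cD^{0.8,\,0.97}_{0^+}x=\dfrac{\mu x}{1+|x|^{9.65}}-u,\\[2mm]
u\in K(u),\quad (v-u)(u-x)\ge0\quad\forall v\in K(u),
\end{cases}
\qquad K(u)=\Big[-1-\frac{|u|}2,\ 1+\frac{|u|}2\Big]. \tag{4.1}
$$
Condition (A1) holds with $a=L_g=1$ and $\tau=\frac12$, and $U(x)=\max(-2,\min(x,2))$. Condition (A2) holds with $R_0=2$. The reduced field is $C^1$ except at $\pm2$, so (A3) holds.

The origin is an equilibrium with $F'(0)=\mu-1$. For $\mu>1$ there are exactly two more, $\pm(\mu-1)^{1/9.65}$, at which $F'=-9.65(\mu-1)/\mu$.

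If $\mu\ne1$, Theorem 5 shows that (4.1) is uniformly stable. This includes the coefficient $\mu=2$ used in [3], for which there are three equilibria and the origin is unstable.

If $\mu=1$, the origin is degenerate and Theorem 5 gives a lower bound of order $T^{\alpha\rho}=T^{0.776}$. In this case $F$ is nonincreasing, so $G$ is nonexpansive after rescaling time. An $\varepsilon$-solution $y$ and the solution with $x(0)=y(0)$ then satisfy $|y-x|\le\mathcal M(|y-x|+\varepsilon)$. The corresponding equality is solved by $\varepsilon t^\alpha/\Gamma(\alpha+1)$, which therefore bounds $|y-x|$. Returning to the original time, there are $R$ and $c_0>0$ such that
$$c_0\,T^{\alpha\rho}\le c(T,R)\le\frac{T^{\alpha\rho}}{\rho^\alpha\Gamma(\alpha+1)}\qquad\text{for all large }T.$$

The same argument works for every $0<\alpha<1$ and $\rho>0$, and also for the smooth field $F(x)=-x^3/(1+x^2)$. Hence the exponent in Theorem 3 is sharp.

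## References

1. Pang JS, Stewart DE. Differential variational inequalities. Math Program. 2008; 113: 345–424.
2. Loi NV, Vu MQ. Uniqueness and Hyers–Ulam stability results for differential variational inequalities with nonlocal conditions. Differ Equ Dyn Syst. 2018.
3. Du J, Lu C, Jiang Y, Xie H. Uniqueness and stability for generalized Caputo fractional differential quasi-variational inequalities. Preprint.
4. Wang JR, Zhou Y. Mittag-Leffler–Ulam stabilities of fractional evolution equations. Appl Math Lett. 2012; 25: 723–728.
5. Shankar M, Metzler R, Li C. A survey on the Ulam-Hyers stability of fractional-order differential equations. J Phys A. 2025; 58: 453001.
6. Memory reset in piecewise constant-order Caputo equations: refinement limits, exact propagators and exponential decay. arXiv:2612.31891, 2026.
7. Pilyugin SYu. Shadowing in Dynamical Systems. Lecture Notes in Math. 1706. Springer; 1999.
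8. Pilyugin SYu, Tikhomirov S. Lipschitz shadowing implies structural stability. Nonlinearity. 2010; 23: 2509–2515.
9. Palmer KJ, Pilyugin SYu, Tikhomirov SB. Lipschitz shadowing and structural stability of flows. J Differ Equ. 2012; 252: 1723–1747.
10. Tikhomirov S. Hölder shadowing on finite intervals. Ergodic Theory Dynam Systems. 2015; 35: 2000–2016.
11. Arrieta JM, Carvalho AN, Takaessu CR Jr. Shadowing for infinite dimensional dynamical systems. arXiv:2502.08315, 2025.
12. Gorenflo R, Kilbas AA, Mainardi F, Rogosin SV. Mittag-Leffler Functions, Related Topics and Applications. Springer; 2014.
13. Gripenberg G, Londen SO, Staffans O. Volterra Integral and Functional Equations. Cambridge University Press; 1990.
14. Ekeland I. On the variational principle. J Math Anal Appl. 1974; 47: 324–353.
15. Henry D. Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations. Cambridge University Press; 2005.
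16. Clarke FH. Optimization and Nonsmooth Analysis. Wiley; 1983.
17. Palmer KJ. Exponential dichotomies and transversal homoclinic points. J Differ Equ. 1984; 55: 225–256.
18. Graves LM. Some mapping theorems. Duke Math J. 1950; 17: 111–114.
19. Brunovský P, Poláčik P. The Morse–Smale structure of a generic reaction-diffusion equation in higher space dimension. J Differ Equ. 1997; 135: 129–181.
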